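# A BANDWIDTH FLOOR FOR KERNEL SCORE ESTIMATES OF LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel smoothing biases estimated density scores, and the usual remedy is a smaller bandwidth. We show that the sample imposes a bandwidth of its own. Take any log-concave density, dimension $k$, sample size $N\ge16$ and fixed evaluation point. On average, the normal kernel smoother with bandwidth $h$ weights the data as the population smoother with bandwidth $b=\max(h,h_*)$ does, up to $C\ln\ln N$ in relative entropy. Here $h_*$ solves an explicit information equation, $C$ is universal, and the order $\ln\ln N$ is sharp. The expected score estimate is therefore $(b/h)^2$ times the smoothed score at bandwidth $b$, with an error bound whose constant does not depend on $k$.

We then let $k\to\infty$, for strongly log-concave densities with bounded curvature and $N$ between a large power of $k$ and an exponential in $k$. For regressors symmetric under permutations and sign changes, we find the probability limit of the leave-one-out version of Stoker's slope estimator of average derivatives at every bandwidth. For i.i.d. symmetric regressors there is a dichotomy. If they are normal, every bandwidth sequence gives a consistent estimator. Otherwise there is a smooth regression function for which none does.

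KEYWORDS: Kernel; Score; Bias; Undersmoothing; Average derivative; High dimension

## 1. Introduction

Semiparametric theory often deals with the bias of a kernel estimator by undersmoothing. The bandwidth is taken small enough to make the bias negligible, and the extra noise is averaged out in a second step. Härdle and Stoker (1989) and Powell, Stock and Stoker (1989) estimate average derivatives in this way. Cattaneo, Crump and Jansson (2014) and Cattaneo and Jansson (2018) extend the distribution theory to much smaller bandwidths. In all of this work the dimension is fixed while the sample grows.

Stoker (1991) argued that holding the bandwidth fixed gives a better account of actual samples. Let $x_1,\dots,x_N$ be a random sample from a density $f$ on $\mathbb R^k$ with score $\ell=-\nabla\ln f$, and let

$$\hat f(x)=N^{-1}h^{-k}\sum_{i=1}^N\mathcal K\Big(\frac{x-x_i}{h}\Big),\qquad \hat\ell_h=-\nabla\ln\hat f. \tag{1.1}$$

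For fixed $h$, $\hat\ell_h$ converges to the score $\lambda_h$ of the convolution $\phi_h=E\hat f$. Stoker showed that $\lambda_h$ can be far from $\ell$. He observed that the two are proportional in the normal case, and proposed a rescaling that corrects proportional bias. He closed with two questions. Can tiny bandwidths be used successfully at realistic sample sizes? Does the simple correction work in general?

This paper answers both questions, for the designs specified below, when the sample is at most exponential in the dimension. The answers rest on a finite-sample result for the normal kernel and all log-concave densities. At each point $x$ there is a critical bandwidth $h_*(x)$, determined by $f$ and $N$, such that

$$\big|h^2E\hat\ell_h(x)-b^2\lambda_b(x)\big|\le Cb\sqrt{\ln\ln N},\qquad b=\max\{h,h_*(x)\}. \tag{1.2}$$

When $N$ is exponential in $k$, the vector $b^2\lambda_b(x)$ typically has length of order $\sqrt k$, so the right side is negligible for bounded $b$. Lowering $h$ below $h_*$ then multiplies the expected estimate by a scalar and leaves its shape unchanged. Stoker's correction removes the scalar, and what remains is the smoothing bias of bandwidth $h_*$.

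The mechanism has precedents. Biroli and Mézard (2024), using the random energy model of Derrida (1981), found that a high-dimensional kernel density estimate is dominated by a few observations below a critical bandwidth. In coding theory, Zamir and Rose (2001) showed that the matching word in a large random codebook has an asymptotically determined empirical distribution. Yang et al. (2024) relate best-of-$N$ selection to exponential tilting for memoryless sequences. Chatterjee and Diaconis (2018) showed that importance sampling needs a sample size exponential in a relative entropy, and this is the threshold that defines $h_*$. What appears to be new is a description of the smoother on both sides of the threshold that is nonasymptotic, has error of sharp order, and needs no independence among coordinates. That precision is what allows semiparametric estimators to be analyzed.

Section 2 gives the main theorem and extends it to other kernels. Section 3 derives the bias and variance of the score estimate in high dimension. Section 4 treats average derivatives. Proofs are in the Appendix.

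The results do not conflict with the usual theory, since $h_*\to0$ when $k$ is fixed and $N\to\infty$. They say that in high dimension, fixed-bandwidth asymptotics apply even to someone who sends the bandwidth to zero.

## 2. The Effective Bandwidth

### 2.1 Basic Framework

**Assumption 2.1:** The density $f$ is log-concave on $\mathbb R^k$, and $N\ge16$.

Except in Section 2.3, $\mathcal K$ is the standard normal density. The point $x$ is fixed, or is drawn independently of the sample. Differentiating (1.1) gives

$$h^2\hat\ell_h(x)=x-\sum_i w_ix_i,\qquad w_i=\frac{e^{-|x-x_i|^2/2h^2}}{\sum_je^{-|x-x_j|^2/2h^2}}. \tag{2.1}$$

For $h=0$ we put all the weight on the nearest neighbor of $x$. Let $\nu_{x,h}$ be the unconditional law of an observation chosen from the sample with probabilities $w_i$. Then $\int g\,d\nu_{x,h}=E\sum_iw_ig(x_i)$, so $\nu_{x,h}$ determines the expectation of every local average, including the score estimate and kernel regression estimates.

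The population counterpart at bandwidth $b$ is the density

$$\mu_{x,b}(z)\propto f(z)\,e^{-|x-z|^2/2b^2},\qquad\text{for which}\qquad b^2\lambda_b(x)=x-\int z\,\mu_{x,b}(z)\,dz. \tag{2.2}$$

We set $\mu_{x,\infty}=f$. Write $\mathrm{KL}$ for relative entropy. The quantity $J_x(b)=\mathrm{KL}(\mu_{x,b}\|f)$ decreases strictly from $\infty$ to $0$ as $b$ increases. The *critical bandwidth* $h_*(x)$ is defined by

$$J_x(h_*(x))=\ln N. \tag{2.3}$$

### 2.2 The Main Result

Let $H(w)=-\sum_iw_i\ln w_i$, and let $W_2$ be the quadratic Wasserstein distance.

**Theorem 2.1:** There is a universal constant $C$ such that, under Assumption 2.1, for every $x\in\mathbb R^k$ and $h\ge0$, with $b=\max\{h,h_*(x)\}$,

$$\mathrm{KL}(\nu_{x,h}\|\mu_{x,b})+(1-h^2/b^2)\,EH(w)\le C\ln\ln N. \tag{2.4}$$

Moreover $W_2(\nu_{x,h},\mu_{x,b})\le Cb\sqrt{\ln\ln N}$, and (1.2) holds for $h>0$.

For $h=0$, the theorem says that a nearest neighbor is approximately a draw from the normal smoothing window of bandwidth $h_*(x)$. Each of these two laws is at relative entropy about $\ln N$ from $f$, yet the first is within $C\ln\ln N$ of the second. The second term in (2.4) shows that, well below $h_*$, the weights concentrate on very few observations.

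The order $\ln\ln N$ in (2.4) is attained by normal densities, as shown in the Appendix. Log-concavity cannot simply be dropped.[1]

The floor is substantial in general. The law $\mu_{x,b}$ has covariance at most $b^2I$, so its entropy is at most $(k/2)\ln(2\pi eb^2)$. Hence

$$h_*(x)\ge(2\pi e)^{-1/2}(N\sup f)^{-1/k}\qquad\text{for every }x. \tag{2.5}$$

If $f$ has identity covariance, then $\sup f\le C^k$ by the slicing theorem of Klartag and Lehec (2025). For standardized log-concave data, therefore, $h_*(x)\ge cN^{-1/k}$ with a universal $c>0$.

### 2.3 Other Kernels

Call a system of weights *monotone* if the weights are nonnegative, sum to one, and have the form

$$w_i=W\big(|x-x_i|;\{|x-x_j|\}_{j\ne i}\big)$$

with $W$ nonincreasing in its first argument. Nearest neighbor averages are of this form. So are the weights that give the direction of the score estimate for any kernel that is a convex decreasing function of $|u|^2$, such as the spherical Epanechnikov and biweight kernels.[2]

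**Theorem 2.2:** Under Assumption 2.1, let $\nu$ be the law of an observation chosen with monotone weights. There is a probability measure $M$ on $[h_*(x),\infty]$ such that

$$\mathrm{KL}\Big(\nu\,\Big\|\int\mu_{x,b}\,M(db)\Big)\le C\ln\ln N,$$

with $C$ universal. If $-\ln f(z)-|z|^2/2L$ is convex, the means of these two laws differ by at most $C\sqrt{L\ln\ln N}$.

Every such smoother thus acts, on average, like a mixture of normal smoothers whose bandwidths are all at or above the floor.

## 3. Score Estimates in High Dimension

### 3.1 Bias and Variance

Under curvature bounds, a single critical bandwidth can be used for all $x$.

**Assumption 3.1:** The density $f=e^{-V}$ has mean zero, $V$ is twice continuously differentiable with $L^{-1}I\preceq V''\preceq LI$, and $16\le N\le e^{Ak}$.

Under this assumption, constants depend only on $L$ and $A$. Let $x\sim f$ be independent of the sample, and define $\bar h$ by

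$$EJ_x(\bar h)=\ln N.$$

Let $v_b=E\operatorname{tr}\operatorname{Cov}(\mu_{x,b})$.

**Theorem 3.1:** Under Assumption 3.1, $\bar h^4$ lies between two positive constant multiples of $k/\ln N$. For every $h>0$, with $b=\max(h,\bar h)$,

$$E\big|h^2E[\hat\ell_h(x)\mid x]-b^2\lambda_b(x)\big|^2\le C\ln\ln N, \tag{3.1}$$

$$E\big|h^2\hat\ell_h(x)-b^2\lambda_b(x)\big|^2=\Big(1-\frac{h^2}{b^2}\Big)v_b+O\Big((1+h^2)\sqrt{k\ln\ln N}\Big). \tag{3.2}$$

Moreover $E|b^2\lambda_b(x)|^2\ge ck$ and $ck\le v_b\le Lk$.

The relative squared error in (3.1) is of order at most $(\ln\ln N)/k$, uniformly in $h$. For $h\le\bar h$, the remainder in (3.2) is $o(k)$ as $N\to\infty$. At $h=\bar h$ the estimate is therefore accurate for $\lambda_{\bar h}$ in relative mean square. At any fixed fraction of $\bar h$, it is a multiple of the same function plus noise of order comparable to $\sqrt k$ on the scale of (3.2).

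### 3.2 Normal Distributions

For standard normal $f$, the number $t=\bar h^{-2}$ solves

$$\ln(1+t)-\frac{t}{(1+t)^2}=\frac{2\ln N}{k}. \tag{3.3}$$

Stoker's factor of proportionality between estimated and true scores is $1/(1+h^2)$. By (3.1), for $h<\bar h$ it must be replaced by

$$\frac{\bar h^2}{h^2(1+\bar h^2)}.$$

The bias turns upward once $h^2<\bar h^2/(1+\bar h^2)$. Table 1 lists some solutions of (3.3).[3]

TABLE 1: CRITICAL BANDWIDTHS FOR A STANDARD NORMAL DENSITY

| Dimension $k$ | 4 | 10 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| Sample size $N$ | $10^2$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $10^5$ |
| $\bar h$ | 0.32 | 0.69 | 0.52 | 0.69 | 0.98 | 1.30 |
| $\bar h^2/(1+\bar h^2)$ | 9% | 32% | 21% | 32% | 49% | 63% |

In the normal case the floor affects only the scale of the expected score. The next section shows that this is exceptional.

## 4. Average Derivative Estimation

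### 4.1 Probability Limits at Every Bandwidth

Let $(y_i,x_i)$, $i=0,\dots,N$, be a random sample. The target is $\delta=\operatorname{Cov}(\ell(x),y)$, which equals $E[\partial E(y|x)/\partial x]$ when the regression is Lipschitz. Let $\hat\ell_i$ be the score estimate at $x_i$ computed from the other $N$ observations. The leave-one-out, untrimmed versions of the covariance and slope estimators in Stoker (1991) are[4]

$$\hat\delta_h=\frac1{N+1}\sum_i\hat\ell_i(y_i-\bar y),\qquad \hat d_h=\hat D_h^{-1}\hat\delta_h,\quad\text{where}\quad\hat D_h=\frac1{N+1}\sum_i\hat\ell_i(x_i-\bar x)^T.$$

The matrix $\hat D_h$ is Stoker's correction. The population values at bandwidth $b$ are

$$\delta_b=\operatorname{Cov}(\lambda_b,y),\qquad d_b=\operatorname{Cov}(\lambda_b,x)^{-1}\delta_b.$$

Write $d_\infty=\operatorname{Cov}(x)^{-1}\operatorname{Cov}(x,y)$ for the least squares coefficient.

**Theorem 4.1:** There is $\gamma>0$, depending only on $L$ and $A$, with the following property. Let $k\to\infty$ under Assumption 3.1, with $N\ge k^{1/\gamma}$ and $Ey^4$ bounded. Let $\mathcal G$ be any nonrandom set of at most $N^\gamma$ positive bandwidths.

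1. If $f$ is invariant under permutations and sign changes of the coordinates, then, with $b=\max(h,\bar h)$,
$$\max_{h\in\mathcal G}\Big(|h^2\hat\delta_h-b^2\delta_b|+|\hat d_h-d_b|\Big)=O_p\Big(\sqrt{(\ln\ln N)/k}\Big).$$

2. With no symmetry assumption, if $(\ln N)^3=o(k)$, then
$$\max_{h\in\mathcal G}|\hat d_h-d_\infty|=O_p\Big(\sqrt{(\ln N)^3/k}\Big).$$

The norms are Euclidean norms of $k$-vectors, and no smoothness of the regression is required. Since the bounds are uniform over $\mathcal G$, they cover any data-driven choice from the grid.

Part 1 says that Stoker's fixed-bandwidth limit is correct for all bandwidth sequences once $h$ is replaced by $\max(h,\bar h)$. Part 2 says that at large polynomial sample sizes the slope estimator estimates the least squares coefficient, whatever the bandwidth.

### 4.2 When the Correction Works

**Theorem 4.2:** In the setting of Theorem 4.1, let the coordinates $x^{(1)},\dots,x^{(k)}$ of $x$ be i.i.d. with a fixed symmetric density $f_1$.

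1. If $f_1$ is normal, then $\max_{h\in\mathcal G}|\hat d_h-\delta|\to0$ in probability.

2. If $f_1$ is not normal, there are a smooth compactly supported function $G$ and a number $\eta>0$, depending only on $f_1$ and $A$, such that whenever $E(y|x)=G(x^{(1)})$,
$$P\Big(\max_{h\in\mathcal G}\hat d_h^{(1)}\le\delta^{(1)}-\eta\Big)\to1.$$

In the second case the estimate is too low even if the bandwidth is chosen from $\mathcal G$ with knowledge of $\delta$. The error also affects ratios of coefficients. If $x^{(2)}$ is added to $y$, its coefficient is estimated consistently while the estimate of the first coefficient is unchanged.

## 5. Conclusion

For log-concave data, the amount of smoothing is set by the larger of two bandwidths: the one the investigator chooses and the one in (2.3). In the high-dimensional settings of Section 4, this answers both of Stoker's questions. Tiny bandwidths do not reduce the bias of the slope estimator below its value at the floor. Among the i.i.d. designs considered, the proportional correction succeeds for all regressions only in the normal case.

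The floor comes from local averaging and does not reflect a lack of information in the data. For densities with $I/2\preceq V''\preceq2I$, Baliga (2026) shows that polynomial methods estimate the score to any small fixed relative error from a number of observations polynomial in $k$. Better estimators therefore exist, but they are not obtained by lowering the bandwidth in (1.1).

## Appendix: Proofs of Theorems

We use the following facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** Under any log-concave law, a nonconstant polynomial $Q$ of degree at most two satisfies $P(|Q|\le\eta)\le C(\eta/E|Q|)^{1/2}$, with $C$ universal (Carbery and Wright 2001, Theorem 8).

**(F3)** Let $\mu=e^{-U}$ be a density with $U-\alpha_0|z|^2/2$ convex, where $\alpha_0>0$. Then:

- $\operatorname{Var}g\le E|\nabla g|^2/\alpha_0$;
- $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)/\alpha_0$;
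- $P(|g-Eg|>r)\le2e^{-\alpha_0r^2/2}$ for 1-Lipschitz $g$;
- $\|g-Eg\|_p\le C(p/\alpha_0)^{1/2}\|\nabla g\|_p$ for $p\ge2$.

For the first three see Bakry, Gentil and Ledoux (2014). The last follows from the logarithmic Sobolev inequality by Aida and Stroock (1994).

**(F4)** If also $U''\preceq\alpha_1I$, then $\operatorname{Cov}(\mu)\succeq I/\alpha_1$ by the Cramér–Rao inequality, and every quadratic $Q$ satisfies

$$\operatorname{Var}Q\ge E|\nabla Q|^2/(2\alpha_1).$$

To see this, put $\mathcal LQ=\operatorname{tr}Q''-\nabla U\cdot\nabla Q$. Integration by parts gives

$$E|\nabla Q|^2=-\operatorname{Cov}(Q,\mathcal LQ),\qquad E(\mathcal LQ)^2=\|Q''\|_F^2+E[\nabla Q^TU''\nabla Q].$$

The covariance bound gives $\|Q''\|_F^2\le\alpha_1E|\nabla Q|^2$. Hence $E(\mathcal LQ)^2\le2\alpha_1E|\nabla Q|^2$, and the Cauchy–Schwarz inequality gives the claim.

*Notation.* For fixed $x$, put $T(z)=|z-x|^2/2$ and $T_i=T(x_i)$. We index population quantities by $t=b^{-2}$, writing

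$$Z(t)=E_fe^{-tT},\qquad \mu_t=fe^{-tT}/Z(t),\qquad \tau(t)=E_{\mu_t}T,\qquad J(t)=\mathrm{KL}(\mu_t\|f).$$

Then

$$\ln(\mu_t/f)=J-t(T-\tau),\qquad \tau'(t)=-\operatorname{Var}_{\mu_t}T,\qquad J'(t)=t\operatorname{Var}_{\mu_t}T. \tag{A.1}$$

Thus $J$ increases strictly from $J(0)=0$. It is unbounded by the entropy bound preceding (2.5). By (A.1), any law $\nu$ with bounded density relative to $f$ satisfies

$$\mathrm{KL}(\nu\|\mu_t)=\mathrm{KL}(\nu\|f)-J+t(E_\nu T-\tau). \tag{A.2}$$

Let $F$ be the distribution function of $T$ under $f$. For $0<u\le1$, let $f_u$ be $f$ conditioned on $\{F(T)\le u\}$. This is the restriction of $f$ to a ball about $x$, or $f$ itself, so it is log-concave.

**Lemma A.1:** If $f$ is log-concave, then for all $t>0$ and $u\in(0,1]$,

$$F(\tau)\ge\frac{e^{-J-1}}{2J+2},\qquad t\,(E_{f_u}T-\tau)\le C\big[\ln(2J+2)+u^2e^{2J}\big].$$

**Proof of Lemma A.1:** The set $\{(z,r):T(z)\le r\}$ is convex, so $F$ is log-concave by (F1). It is continuous, and strictly increasing where $0<F<1$. Hence $\rho(s)=F^{-1}(e^s)$ is increasing and convex on $s<0$.

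The variable $S=\ln F(T)$ has density $e^s$ under $f$ and density $q(s)=e^{s-t\rho(s)}/Z$ under $\mu_t$. Let $\bar s$ be the mean of $q$. A density on a half-line with this mean has entropy at most $1+\ln|\bar s|$, so

$$J=\int q\ln q-\bar s\ge|\bar s|-1-\ln|\bar s|.$$

Since $\ln a\le a/2$, we get $|\bar s|\le2J+2$, and then

$$\bar s\ge s_0-\ln(2J+2),\qquad\text{where } s_0=-J-1. \tag{A.3}$$

Jensen's inequality gives $\rho(\bar s)\le\tau$. Thus $F(\tau)\ge e^{\bar s}$, which is the first assertion.

We next show that the right derivative of $\rho$ at $s_0$ is at most $4/t$. Since $\rho$ increases, $q(s_0-v)\ge q(s_0)e^{-v}$ for $v>0$, and so $q(s_0)\le1$. If the derivative exceeded $4/t$, convexity would give $q(s_0+v)\le e^{-3v}$, and hence $E_{\mu_t}(S-s_0)_+\le1/9$. The variational formula for relative entropy would then give

$$J\ge-2E_{\mu_t}(S-s_0)_+-\ln E_fe^{-2(S-s_0)_+}\ge-\tfrac29-\ln(2e^{s_0})=J+\tfrac79-\ln2.$$

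This is a contradiction. So $\rho$ has slope at most $4/t$ on $(-\infty,s_0]$, and (A.3) yields

$$t\rho(s_0)\le t\tau+4\ln(2J+2).$$

If $u\le e^{s_0}$, then $T\le\rho(s_0)$ under $f_u$, and the second assertion follows. Otherwise the event $s_0-1\le S\le s_0$ has $f_u$-probability $(1-e^{-1})e^{s_0}/u$, and on it $|T-\rho(s_0)|\le4/t$. Applying (F2) under $f_u$ to the quadratic $T-\rho(s_0)$ gives

$$tE_{f_u}|T-\rho(s_0)|\le Cu^2e^{2J}.$$

QED Lemma A.1.

**Proof of Theorem 2.1:** Define

$$\Phi=E\Big[\sum_iw_iT_i-h^2H(w)\Big],\qquad \Psi(\beta)=-\beta\ln\big(NZ(1/\beta)\big)=\tau+\beta(J-\ln N),$$

where $\tau$ and $J$ are evaluated at $t=1/\beta$.

The law $\nu=\nu_{x,h}$ has density $\psi(z)=E[Nw_1\mid x_1=z]$ relative to $f$. By Jensen's inequality,

$$\mathrm{KL}(\nu\|f)\le E[Nw_1\ln(Nw_1)]=\ln N-EH(w).$$

Substituting in (A.2) shows that, for every $\beta>0$,

$$\mathrm{KL}(\nu\|\mu_{1/\beta})+(1-h^2/\beta)EH(w)\le[\Phi-\Psi(\beta)]/\beta. \tag{A.4}$$

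Now take $\beta=b^2$, so that $J\le\ln N$. Let $j=\lceil Ne^{-J}\rceil$. Then $1\le j\le N$ and $j\le2Ne^{-J}$. Also

$$h^2\ln j\ge b^2(\ln N-J),$$

because either $h=b$, or $J=\ln N$ and both sides vanish.

The weights (2.1) minimize $\sum w_iT_i-h^2H(w)$ over probability vectors. Compare them with equal weights on the $j$ nearest observations. Let $U$ be the $(j+1)$-th smallest of the uniform variables $F(T_i)$, with $U=1$ if $j=N$. Given $U$, the $j$ nearest observations are distributed as a random sample from $f_U$. Moreover

$$EU^2=\frac{(j+1)(j+2)}{(N+1)(N+2)}\le24e^{-2J}.$$

Lemma A.1 therefore gives

$$\Phi\le E[E_{f_U}T]-h^2\ln j\le\Psi(b^2)+Cb^2\ln\ln N. \tag{A.5}$$

Together with (A.4), this proves (2.4). The Wasserstein bound follows from (F3) with $\alpha_0=b^{-2}$. By (2.1) and (2.2), the left side of (1.2) is the distance between the means of $\nu_{x,h}$ and $\mu_{x,b}$, which is at most their $W_2$ distance. QED Theorem 2.1.

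*Sharpness of (2.4).* Take $f$ standard normal, $x=0$, $h=0$ and $k=\lceil\ln N\rceil$. Then $t=h_*^{-2}$ tends to a positive constant as $N\to\infty$. The event $-\ln N-2\le S\le-\ln N-1$ has $\nu$-probability bounded away from zero. By the slope bound in Lemma A.1, it confines $tT$ to an interval of length at most 4. Under $\mu_t$, $(1+t)T$ is gamma with shape $k/2$, so the event has probability $O(k^{-1/2})$. Hence $\mathrm{KL}(\nu\|\mu_t)\ge c\ln k-C$.

**Proof of Theorem 2.2:** The density $\psi=d\nu/df$ is a nonincreasing function of $F(T)$ and is bounded by $N$. Therefore $\nu=\int f_u\,\Lambda(du)$ for a probability measure $\Lambda$ on $(0,1]$ with $\int u^{-1}\Lambda(du)\le N$. In particular,

$$\int\ln_+\frac1{Nu}\,\Lambda(du)\le1.$$

Let $t(u)$ solve $J(t)=\min\{\ln(1/u),\ln N\}$. Then $t(u)\le h_*(x)^{-2}$ and $ue^J\le1$. Since $\mathrm{KL}(f_u\|f)=\ln(1/u)$, (A.2) and Lemma A.1 give

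$$\mathrm{KL}(f_u\|\mu_{t(u)})\le\ln_+\frac1{Nu}+C\ln\ln N.$$

Let $M$ be the law of $t(u)^{-1/2}$ under $\Lambda$. Integrating and using the joint convexity of relative entropy proves the first assertion. For the second, apply (F3) with $\alpha_0=1/L$ for each $u$ before integrating. QED Theorem 2.2.

**Proof of Theorem 3.1:** Put $\omega=1+|x|^2/k$. Each fixed moment of $\omega$ is bounded, by (F3). The Hessian of $-\ln\mu_t$ lies between $(t+1/L)I$ and $(t+L)I$. Since $\tau$ decreases in $t$, we have $E_{\mu_t}|z-x|^2\le Lk+|x|^2$. Thus (F3) and (F4) give

$$\frac{k}{2(t+L)^2}\le\operatorname{Var}_{\mu_t}T\le L^2\omega k. \tag{A.6}$$

By (A.1) and the lower bound, there is $t_0=t_0(L,A)$ with $J(t_0)\ge Ak\ge\ln N$ for every $x$. On $[0,t_0]$,

$$ck\le\frac{dJ}{d(t^2)}\le C\omega k. \tag{A.7}$$

Hence $t_*=h_*(x)^{-2}$ and $\bar t=\bar h^{-2}$ are at most $t_0$, $\bar t^{\,2}$ is of exact order $(\ln N)/k$, and $\bar t/t_*\le C\sqrt\omega$.

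*The mean.* Let $t=\min(h^{-2},\bar t)$ and $t_x=\min(h^{-2},t_*)$, so that $t/t_x\le C\sqrt\omega$. The function $\Psi$ is concave, with $\Psi'(\beta)=J(1/\beta)-\ln N$. Use (A.4) at $\beta=1/t$, (A.5) at $1/t_x$, and the tangent bound for $\Psi$ at $1/t$. This gives

$$\mathrm{KL}(\nu_{x,h}\|\mu_t)\le C\sqrt\omega\ln\ln N+(t/t_x-1)\big(J(t)-\ln N\big). \tag{A.8}$$

Let $\xi=J(t)-EJ(t)$, the expectation being over $x$. The last term of (A.8) vanishes if $t_x=t$. There are two other cases.

- If $t_x<t$, then $t_x=t_*$ and $0<J(t)-\ln N\le\xi$.
- If $t_x>t$, then $t=\bar t$, $t_x\le t_*$ and $J(t)-\ln N=\xi$.

In both cases (A.7) gives $ck|t^2-t_x^2|\le|J(t)-\ln N|\le|\xi|$. The last term of (A.8) is therefore at most $C\sqrt\omega\,\xi^2/(kt^2)$.

Differentiation gives $\nabla_xJ(t)=-t^2\operatorname{Cov}_{\mu_t}(z,T)$. By (A.6), $|\nabla_xJ(t)|^2\le C\omega kt^4$, and (F3) then gives $\|\xi\|_4^2\le Ckt^4$. So the last term of (A.8) has expectation at most $Ct_0^2$. By (F3),

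$$EW_2^2(\nu_{x,h},\mu_{x,b})\le C\ln\ln N. \tag{A.9}$$

Write $\hat m(x)=\sum w_ix_i$ and $\bar m(x)=E[\hat m(x)\mid x]$. Let $m(x)$ be the mean of $\mu_{x,b}$, and put $\Delta=\bar m-m$. Then (A.9) gives $E|\Delta|^2\le C\ln\ln N$, which is (3.1).

*Orders of magnitude.* The bounds on $v_b$ follow from (F3) and (F4). The Jacobian of $b^2\lambda_b=x-m(x)$ is $I-t\operatorname{Cov}(\mu_t)$, so

$$(1+Lt_0)^{-1}I\preceq\nabla(b^2\lambda_b)\preceq I. \tag{A.10}$$

Comparing two independent copies of $x$ gives $\operatorname{tr}\operatorname{Cov}(b^2\lambda_b,x)\ge ck$ and $E|b^2\lambda_b|^2\ge ck$.

*The variance.* Let $\operatorname{Cov}_w$ be the covariance matrix of the sample under the weights $w$. By (A.9) and the triangle inequality in $L^2$,

$$E|\hat m-m|^2+E\operatorname{tr}\operatorname{Cov}_w=E\sum_iw_i|x_i-m|^2=v_b+O\big(\sqrt{k\ln\ln N}\big).$$

Now $\nabla\hat m=h^{-2}\operatorname{Cov}_w$ and $\nabla m=b^{-2}\operatorname{Cov}(\mu_{x,b})$. Integration by parts in $x$ gives

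$$E\operatorname{tr}\operatorname{Cov}_w=h^2E[\bar m\cdot\ell],\qquad v_b=b^2E[m\cdot\ell].$$

Hence $E\operatorname{tr}\operatorname{Cov}_w=(h^2/b^2)v_b+h^2E[\Delta\cdot\ell]$. Since $E|\ell|^2=E\operatorname{tr}V''\le Lk$, (3.2) follows. QED Theorem 3.1.

In high dimension one observation can be the nearest neighbor of many others. The next lemma controls the resulting dependence.

**Lemma A.2:** Under Assumption 3.1, let $x,x'$ be independent draws from $f$. Let $w,w'$ be their weights on a common independent sample of size $n=N-1$. Then $E\sum_jw_jw_j'\le Cn^{-c}$, uniformly in $h>0$.

**Proof of Lemma A.2:** We may assume that $n$, and hence $k$, is large. By (F3) and (F4), outside an event of probability $Ce^{-ck}\le Cn^{-c/A}$, both points have norm at most $C\sqrt k$, and each is at distance at least $c\sqrt k$ from the line spanned by the other. Fix such a pair.

Let $\epsilon\in(0,1)$, to be chosen below. Let $t$ be the smaller of $h^{-2}$ and the solution of $J(t)=(1-\epsilon)\ln n$, so that $t\le t_0$. Put $r=\mu_t/f$. By Lemma A.1, the binomial count $n_x=\#\{j:T_j\le\tau\}$ has mean at least

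$$\frac{cne^{-J}}{\ln n}\ge \frac{cn^\epsilon}{\ln n}.$$

By Chebyshev's inequality, $n_x$ is at least half its mean except with probability $C_\epsilon n^{-\epsilon/2}$. In that case, since $w_j\le1$ and $th^2\le1$,

$$w_j\le w_j^{th^2}\le e^{-t(T_j-\tau)}n_x^{-th^2}=r(x_j)\,e^{-J}n_x^{-th^2}\le C_\epsilon n^{\epsilon-1}r(x_j).$$

The last step uses the bound on $n_x$ when $th^2=1$, and $e^{-J}=n^{\epsilon-1}$ otherwise.

Define $t'$, $T'$ and $r'$ in the same way for $x'$. Since also $w_jw_j'\le(w_jw_j')^{1/2}$, the expectation of $\sum w_jw_j'$ over the event that both counts are large is at most

$$C_\epsilon\min\Big\{n^\epsilon\int\sqrt{rr'}\,f,\ \ n^{2\epsilon-1}\int rr'f\Big\}. \tag{A.11}$$

Put $\kappa=k\max(t,t')^2$. By (A.6),

$$\ln\int r^2f=\ln Z(2t)-2\ln Z(t)\le C_1\kappa,$$

and likewise for $r'$. So $\int rr'f\le e^{C_1\kappa}$.

For the other integral, let $g(\theta)=\ln\int r^{1-\theta}(r')^\theta f$. Then $g(0)=g(1)=0$. Also $g''(\theta)$ is the variance of $Q=tT-t'T'$ under a law of the form (2.2), with center on the segment $[x,x']$ and inverse squared bandwidth at most $t_0$. That law has a mean $a$ with $|a|^2\le Ck$, and total variance at least $ck$. Since $\nabla Q=(t-t')z-(tx-t'x')$, (F4) gives

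$$g''(\theta)\ge c\big[(t-t')^2k+|(t-t')a-(tx-t'x')|^2\big]\ge c'|tx-t'x'|^2\ge c''\kappa.$$

Thus $\int\sqrt{rr'}f=e^{g(1/2)}\le e^{-c_1\kappa}$.

The constants $c_1$ and $C_1$ do not depend on $\epsilon$. Use the first bound in (A.11) when $\kappa\ge(\ln n)/(2C_1)$ and the second otherwise, and take $\epsilon=\min\{1/8,\,c_1/(4C_1)\}$. QED Lemma A.2.

**Proof of Theorem 4.1:** We may assume $Ey=0$ and $Ey^4\le1$.

*Concentration.* Let $R=\max_i|x_i|$. By (F3), $ER^8\le C(k+\ln N)^4\le Ck^4$. Put $s_i=h^2\hat\ell_i$, so that $|s_i|\le2R$, and put $\mathcal S=\sum s_iy_i$. Then

$$h^2\hat\delta_h=\frac{\mathcal S}{N+1}-\bar s\,\bar y,\qquad \frac{E\mathcal S}{N+1}=\operatorname{Cov}(x-\bar m,y),\qquad E|\bar s\,\bar y|^2\le\frac{Ck}N,$$

where $\bar s$ is the average of the $s_i$.

Let $w_{ij}$ be the weight of $x_j$ in $s_i$, with $w_{ii}=0$. Deleting observation $j$ changes $s_i$ by at most $2Rw_{ij}$. It therefore changes $\mathcal S$ by at most $2R(|y_j|+\sum_iw_{ij}|y_i|)$. The Efron–Stein inequality gives

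$$\frac{E|\mathcal S-E\mathcal S|^2}{(N+1)^2}\le\frac CNE[R^2y_0^2]+CE\Big[R^2|y_0y_1|\sum_{j\ge2}w_{0j}w_{1j}\Big].$$

The last sum can only increase if observations 0 and 1 are omitted from each other's weights. It then becomes the sum in Lemma A.2, which is at most one. By Hölder's inequality there is $\gamma=\gamma(L,A)>0$ with

$$E|h^2\hat\delta_h-\operatorname{Cov}(x-\bar m,y)|^2\le CkN^{-4\gamma}.$$

Apply this also with each coordinate of $x$ in place of $y$, and sum over $h\in\mathcal G$. Since $k^2N^{-3\gamma}\le1/k$,

$$\max_{h\in\mathcal G}\Big(|h^2\hat\delta_h-\operatorname{Cov}(x-\bar m,y)|+\|h^2\hat D_h-\operatorname{Cov}(x-\bar m,x)\|_F\Big)=O_p(k^{-1/2}). \tag{A.12}$$

*Part 1.* We have $x-\bar m=b^2\lambda_b-\Delta$. The maps $\Delta$ and $\lambda_b$ commute with permutations and sign changes. So $E\Delta\Delta^T$ and $\operatorname{Cov}(b^2\lambda_b,x)$ are multiples of $I$.

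By (3.1), the first multiple is at most $C(\ln\ln N)/k$. Hence $|\operatorname{Cov}(\Delta,y)|$ and the operator norm of $\operatorname{Cov}(\Delta,x)$ are at most $C\sqrt{(\ln\ln N)/k}$, for every $h$. By (A.10), the second multiple is at least $c$. By (A.10) and (F3), $|b^2\delta_b|\le\sqrt L$. The assertion follows from (A.12) by matrix inversion.

*Part 2.* Let $p=\ln N$. We may assume $12p\le k$. We bound the positive semidefinite matrix $\nabla\bar m(x)=h^{-2}E[\operatorname{Cov}_w\mid x]$ for fixed $x$. For a unit vector $v$,

$$v^T\operatorname{Cov}_wv\le2\sum_jw_j(1-w_j)(v\cdot x_j)^2,\qquad \nabla_{x_j}w_j=-h^{-2}w_j(1-w_j)(x_j-x).$$

Integrate by parts in $x_j$ against the vector field $(v\cdot z)^2(z-x)/|z-x|^2$, whose singularity contributes no boundary term for $k\ge3$. This gives

$$v^T\nabla\bar m(x)v\le2E\sum_jw_j\Gamma(x_j)\le2E\max_j|\Gamma(x_j)|\le2e\|\Gamma\|_{L^p(f)},$$

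where

$$\Gamma(z)=\frac{(v\cdot z)^2\,[k-2-\ell(z)\cdot(z-x)]+2(v\cdot z)\,v\cdot(z-x)}{|z-x|^2}.$$

Three estimates bound this norm.

- By (F3), $\|v\cdot z\|_{6p}\le C\sqrt p$.
- The function $k-\ell(z)\cdot(z-x)$ has mean zero, and its gradient has length at most $L|z-x|+|\ell(z)|$. By (F3), its $L^{3p}$ norm is at most $C\sqrt{p\omega k}$.
- Since $V''\preceq LI$, we have $\sup f\le(L/2\pi)^{k/2}$. Thus $P(|z-x|\le\epsilon\sqrt k)\le(C\epsilon)^k$ for all $\epsilon>0$, and so $\||z-x|^{-2}\|_{3p}\le C/k$.

Hölder's inequality gives $\|\nabla\bar m(x)\|_{\rm op}\le C\sqrt{\omega p^3/k}$. By (F3), $\operatorname{Var}(v\cdot\bar m)\le Cp^3/k$ for every unit $v$. So $\operatorname{Cov}(\bar m,y)$ and $\operatorname{Cov}(\bar m,x)$ have norm and operator norm at most $C\sqrt{p^3/k}$. Since $I/L\preceq\operatorname{Cov}(x)\preceq LI$, the assertion follows from (A.12). QED Theorem 4.1.

**Proof of Theorem 4.2:** If $f_1$ is normal, then $\lambda_b$ is a scalar multiple of $\ell$. So $d_b=\delta$ for every $b$, and Theorem 4.1 proves part 1.

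For part 2, note that $\lambda_b$ acts coordinate by coordinate. From here on, $x$, $\ell$ and $\lambda_b$ refer to the univariate density $f_1$. Let $\alpha_0=\inf\ell'$ and $\alpha_1=\sup\ell'$. Since $f_1$ is not normal, $0<\alpha_0<\alpha_1<\infty$.

For $t=b^{-2}\in(0,t_0]$ put $\sigma_t=b^2\lambda_b$, and put $\sigma_0(x)=x$. By (F3) and (F4),

$$\frac{\alpha_0}{\alpha_0+t}\le\sigma_t'\le\frac{\alpha_1}{\alpha_1+t}. \tag{A.13}$$

Each $\sigma_t$ is odd, so $|\sigma_t(x)|\le|x|$. By dominated convergence, $t\mapsto\sigma_t$ is continuous from $[0,t_0]$ into $L^2(f_1)$. Also $a_t=E[x\sigma_t(x)]$ is bounded away from zero. The set $\mathcal C$ of mixtures $\int(\sigma_t/a_t)M(dt)$, over probability measures $M$ on $[0,t_0]$, is therefore compact and convex in $L^2(f_1)$.

Suppose that $\ell$ were such a mixture. The identity would hold everywhere, by continuity. Differentiate it, use (A.13), and take the infimum and the supremum over $x$. This gives

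$$\int\frac{M(dt)}{a_t(\alpha_0+t)}\le1\le\int\frac{M(dt)}{a_t(\alpha_1+t)},$$

which contradicts $\alpha_0<\alpha_1$.[5]

So $\ell\notin\mathcal C$. By separation, there are $G\in L^2(f_1)$ and $\eta>0$ with

$$E[G\sigma_t]/a_t\le E[G\ell]-2\eta\qquad\text{for all }t\in[0,t_0].$$

Since $\mathcal C$ is bounded, we may take $G$ smooth and compactly supported after reducing $\eta$. The left side is $d_b^{(1)}$, and $E[G\ell]=\delta^{(1)}$. Every $b\ge\bar h$ has $b^{-2}\le t_0$, so Theorem 4.1 completes the proof. QED Theorem 4.2.

## Notes

[1] Let $|z-x|^2/2$ have mass $N^{-2}$ very near 0, mass $N^{-1/2}$ very near 0.9, and the rest very near 1. The nearest neighbor falls in the middle group with probability tending to one. For large $N$, every $\mu_{x,b}$ gives that group mass at most $N^{-1/4}$. The relative entropy is then at least of order $\ln N$ for every $b$.

[2] If $\mathcal K(u)=\kappa(|u|^2)$, the score estimate is a positive multiple of $x-\sum w_ix_i$, with $w_i\propto-\kappa'(|x-x_i|^2/h^2)$. If the window is empty, we give all the weight to the nearest neighbor.

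[3] The table evaluates (3.3) and is illustrative, since the constants in Theorem 3.1 are not computed. For comparison, Table 3 of Stoker (1991) uses $h=0.639$ for $k=10$ and $N=100$.

[4] Stoker's versions keep $x_i$ in $\hat f(x_i)$ and trim points of low estimated density. Each of these operations multiplies $\hat\ell_i$ by a data-dependent scalar in $[0,1]$. Theorems 4.1 and 4.2 do not cover those variants. The leave-one-out convention is that of Powell, Stock and Stoker (1989).

[5] A similar pairing of upper and lower covariance bounds in a fixed-point equation is used by Chewi and Pooladian (2023).
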